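# Tight Approximation Bounds for Active Object Localization Under Imperfect Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreopoulos and Tsotsos proved that constrained active object localization is NP-Hard, using a reduction from Knapsack that needs history-dependent likelihoods. We determine how well the problem can be approximated when views are conditionally independent and costs are additive. Suppose that in every view the target's cell is the most likely one, and that every other cell is at least $q$ times as likely, for a fixed rational $q\in(0,1)$. With $S$ cells and a uniform prior, the best posterior can be approximated in polynomial time within $O(S^{1-(1-q)/\ln(1/q)})$, and every smaller exponent is NP-Hard to achieve. The least cost of reaching a given confidence has approximation threshold exactly $\ln(1/q)/(1-q)$. Both results follow from a tight tradeoff between recognition quality, budget and gain in log-odds. The lower bounds need only unit costs and two likelihood values. If views may favour wrong cells, the optimal exponent becomes $1$, even with all likelihoods in $[q,1]$.

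## 1. Introduction

The mathematical study of search goes back to Koopman [16], who compared carefully arranged sweeps with sweeps that fall at random. Random sweeps waste effort, because they examine some places too often and others too rarely. An active vision system can avoid this waste only if it can compute a good arrangement of its views. Three questions arise:

- **Confidence**: how high a posterior can an efficient planner reach within a budget?
- **Cost**: how much must it overspend to reach a prescribed posterior?
- **Gain**: how much of the optimal improvement in log-odds can it retain?

Andreopoulos and Tsotsos [2] formalized the constrained active object localization problem and proved it NP-Hard, following related work on object search [23]. Their theorem has three limitations. (i) Its likelihoods depend on all earlier views, so, as they point out, it does not cover simplified Bayesian updating. (ii) It starts from Knapsack, which has very good approximation algorithms, and they suggest such algorithms for view planning. (iii) It does not relate the difficulty of planning to the quality of the recognition algorithm.

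Several papers study the selection of observations under other objectives [7, 14, 17]. With two cells and independent views, our problem is a form of the product knapsack problem, which is weakly NP-Hard and has a fully polynomial approximation scheme [10, 21]. With many cells, the closest work concerns covering. Feige's results [13] apply to a detector that never misses, and covering with larger demands is studied in [9]. Tight constant ratios, given by Poisson expectations, are known for multi-coverage and concave coverage [4, 5, 12]. These include the maximization of $\sum_i(1-q^{N_i})$, where $N_i$ counts the chosen sets that contain element $i$. That objective is insensitive to a vanishing fraction of the elements. A posterior, in contrast, can be ruined by a polynomially small fraction of poorly examined cells.

In this paper we find the exact approximation exponent for confidence and the exact approximation threshold for cost, as functions of the recognition quality. We assume independent views, additive costs, and a recognizer of bounded strength that never favours a wrong cell. The exponent for confidence refers to a uniform prior. The algorithm combines standard tools. The main contribution is the matching hardness result, which assumes only $\mathrm P\ne\mathrm{NP}$ and which, to our knowledge, is new. It rests on a covering construction whose size matches the Poisson large deviation rate.

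## 2. Problem Formulation

**Assumption 1.** A single target lies in one of $S\ge2$ cells. Cell $i$ has rational prior probability $p_i$.

**Assumption 2.** Images are conditionally independent given the target's cell, which is the *simplified Bayesian updating* of [2]. Costs are additive, as they are in the reduction of [2].

**Definition 1. (Views and Plans)** A view is a sensor state together with the image obtained there. Each view $v$ in a finite set $V$ has a positive integer cost $c(v)$ and rational likelihoods $f(v,i)\in(0,1]$, given in a table. A plan is a set $U\subseteq V$. Its cost is $c(U)=\sum_{v\in U}c(v)$, and it gives cell $i$ the posterior

$$P_i(U)=\frac{p_i\prod_{v\in U}f(v,i)}{\sum_{i'}p_{i'}\prod_{v\in U}f(v,i')}.$$

**Definition 2. (Odds and Gain)** Let $j$ be a query cell with $0<p_j<1$. Put $w_i=p_i/p_j$ and $r_{vi}=f(v,i)/f(v,j)$. The odds against $j$ and the gain of a plan are

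$$R(U)=\sum_{i\ne j}w_i\prod_{v\in U}r_{vi},\qquad G(U)=\ln\frac{R(\emptyset)}{R(U)}.$$

Thus $P_j(U)=1/(1+R(U))$.

**Definition 3. (Constrained Active Object Localization)** Given an integer budget $B\ge0$, maximize $P_j(U)$ subject to $c(U)\le B$. We write $P^*$, $R^*$ and $G^*$ for the posterior, odds and gain of an optimal plan.

Asking whether $P^*\ge\theta$ is the problem of [2, Def. 10] under Assumption 2, with the empty plan allowed. That definition also requires the likelihoods of each cell to sum to one over $V$. To arrange this, divide them all by $|V|+1$ and give the remainders to one unaffordable view. No affordable plan's posterior changes.

**Definition 4. ($q$-Good Recognition)** Fix a rational $q\in(0,1)$ and put $b=\ln(1/q)$. An instance is *$q$-good* if $q\le r_{vi}\le1$ for all $v,i$. It is *elementary* if the prior is uniform, all costs are one, $f(v,j)=1$ and $f(v,i)\in\{q,1\}$ for all $v,i$. In that case, $v$ *sees* $i$ when $f(v,i)=q$.

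The condition $r_{vi}\le1$ holds under the good single-view recognition of [2, Def. 16] when $j$ contains the target and there are no dead-reckoning errors. An elementary instance describes the negative reports of a detector that has no false positives and misses a visible target with probability $q$. In a $q$-good instance with a uniform prior, $j$ is always a most probable cell. Maximizing over the cell as well, as in [2, Def. 6], then gives the same problem.

We allow an algorithm to spend $\lambda B$, for a fixed rational $\lambda\ge1$, and compare it with the optimum for budget $B$.

**Definition 5. (Attainable Gain)** For $0<\tau\le1$ and $g>0$, let

$$\kappa_\tau=\frac{\lambda(1-q^\tau)}{\tau b},\qquad \rho_\tau=\min\{1,\kappa_\tau\},\qquad \Gamma(g)=\max_{0<\tau\le1}\Big(\rho_\tau g+1-\frac1\tau\Big).$$

We abbreviate $\rho=\rho_1=\min\{1,\lambda(1-q)/b\}$.

We also need the Poisson rate function $I(a,\lambda)=\lambda-a+a\ln(a/\lambda)$ and its values

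$$I_\tau=I(\lambda q^\tau,\lambda)=\lambda(1-q^\tau-\tau bq^\tau).$$

The function $I_\tau$ tends to $0$ as $\tau\to0$, and its derivative $\lambda\tau b^2q^\tau$ is positive. Direct calculation gives

$$b\lambda q^\tau+I_\tau=b\kappa_\tau-\Big(\frac1\tau-1\Big)I_\tau,\qquad \frac{d}{d\tau}\Big(\kappa_\tau g-\frac1\tau\Big)=\frac{1-gI_\tau/b}{\tau^2}.\tag{1}$$

If $\rho<1$, the second identity shows that $\Gamma(g)=\rho g$ for $g\le b/I_1$. This range includes $g=1$, since $I_1<\lambda(1-q)<b$. Also, $\Gamma$ is $1$-Lipschitz, because $0\le\rho_\tau\le1$.

**Theorem 1. (Rounding Bound)** *Fix rationals $q\in(0,1)$, $\lambda\ge1$ and $\tau\in(0,1]$. Given a $q$-good instance and $\varepsilon\in(0,1)$, we can find a plan $U$ with $c(U)\le\lambda B$, and a plan $U^+\supseteq U$ with at most one additional view, such that*

$$G(U)+b\ \ge\ G(U^+)\ \ge\ \rho_\tau G^*-\Big(\frac1\tau-1\Big)\ln S-\varepsilon.$$

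*The algorithm is deterministic, and its time is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We solve a relaxation and apply pipage rounding [1], as is done for coverage in [4, 5, 12]. The quantity we round is a fractional moment of the terms of $R$.

Put $\ell_{vi}=\ln(1/r_{vi})\in[0,b]$ and

$$\hat R(x)=\sum_{i\ne j}w_i\exp\Big(-\sum_v\ell_{vi}x_v\Big).$$

The function $\ln\hat R$ is convex, is $b$-Lipschitz in each coordinate, and can be evaluated efficiently to any precision. The ellipsoid method [15] therefore minimizes it over $\{x\in[0,1]^V:\sum_vc(v)x_v\le B\}$, to additive error $\varepsilon/2$, within the stated time. This gives a rational feasible $x$ with $\hat R(x)\le e^{\varepsilon/2}R^*$.

Let $y_v=\min\{1,\lambda x_v\}$ and

$$\Phi(y)=\sum_{i\ne j}w_i^\tau\prod_v\big(1-y_v(1-r_{vi}^\tau)\big).$$

Each factor in the product is at most $\exp(-\tau\rho_\tau\ell_{vi}x_v)$. When $y_v=1$, this holds because $\rho_\tau x_v\le1$. When $y_v=\lambda x_v$, it follows from $1-z\le e^{-z}$ and the concavity bound $1-e^{-\tau\ell}\ge(\ell/b)(1-q^\tau)$ for $0\le\ell\le b$. Hölder's inequality, with weights $\tau\rho_\tau$, $\tau(1-\rho_\tau)$ and $1-\tau$, now gives

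$$\Phi(y)\le\hat R(x)^{\tau\rho_\tau}\,R(\emptyset)^{\tau(1-\rho_\tau)}\,S^{1-\tau}.\tag{2}$$

While two coordinates $y_u,y_v$ are fractional, consider the segment of points $(y_u+z/c(u),\,y_v-z/c(v))$ inside $[0,1]^2$. The cost is constant on this segment. Each term of $\Phi$ is a quadratic in $z$ whose $z^2$ coefficient is nonpositive, so at one endpoint $\Phi$ is no larger than before. We move to the better endpoint. After at most $|V|$ steps, at most one coordinate is fractional.

The numbers $c(v)y_v$ keep a common denominator throughout. Comparing endpoints with polynomially many bits of precision loses a total factor of at most $e^{\tau\varepsilon/2}$ in $\Phi$.

Round the remaining coordinate down to obtain $U$, and up to obtain $U^+$. Then $c(U)\le\lambda B$ and $R(U)\le R(U^+)/q$. Rounding up does not increase $\Phi$, and $R(U^+)^\tau\le\Phi(\mathbf 1_{U^+})$ because $\tau\le1$. Together with Eq. (2), this yields

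$$R(U^+)\le e^{\varepsilon}(R^*)^{\rho_\tau}R(\emptyset)^{1-\rho_\tau}S^{1/\tau-1}.\qquad\square$$

Fix $g,\gamma>0$, and choose a rational $\tau$ that nearly attains $\Gamma(g)$. Whenever $G^*\ge g\ln S$, Theorem 1 finds a plan of gain at least $(\Gamma(g)-\gamma)\ln S-O(1)$. If $\rho=1$, the choice $\tau=1$ already gives $G^*-O(1)$. The next section shows that in every other case the coefficient $\Gamma(g)$ is the best possible.

## 3. Improving on the Rounding Bound is NP-Hard

**Theorem 2. (Optimal Gain)** *Fix rationals $q\in(0,1)$ and $\lambda\ge1$ with $\rho<1$, and rationals $g,\gamma>0$. There is a deterministic polynomial-time mapping from SAT formulas to elementary instances, with $S$ larger than any prescribed constant, such that:*

*(i) If the formula is satisfiable, some plan of cost at most $B$ has gain at least $g\ln S$.*

*(ii) Otherwise, every plan of cost at most $\lambda B$ has gain at most $(\Gamma(g)+\gamma)\ln S$.*

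*Proof.* We first choose $\tau\in(0,1]$ and $g'\in(0,g]$ such that

- $g'I_\tau\le b$, with equality if $\tau<1$;
- $\kappa_\tau\le1$, with equality if $g'<g$.

If $gI_1\le b$, take $\tau=1$ and $g'=g$. Otherwise, let $\tau_0\in(0,1)$ solve $gI_{\tau_0}=b$. If $\kappa_{\tau_0}\le1$, take $\tau=\tau_0$ and $g'=g$. If $\kappa_{\tau_0}>1$, then since $\kappa_1<1$, some $\tau\in(\tau_0,1)$ has $\kappa_\tau=1$. Take this $\tau$ and $g'=b/I_\tau<g$.

Put $a=\lambda q^\tau$. The two conditions and Eq. (1) give

$$g-g'+\frac{g'}b(ab+I_\tau)=\rho_\tau g+1-\frac1\tau\le\Gamma(g).\tag{3}$$

Let $\varepsilon>0$ be a small rational constant. In this proof, the constants in $O(\varepsilon)$ depend only on $q,\lambda,g$. Put $\lambda'=\lambda+\varepsilon$, and choose a rational $a'\in(0,\lambda']$ within $\varepsilon$ of $a$. Apply Lemma 1 below with parameters $a',\lambda',\varepsilon$. It gives integers $k,L$ and a family of subsets of a ground set of size $m$, where

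$$\ln m\le(I_\tau+O(\varepsilon))L.$$

Choose a positive rational $\nu$ with $|\nu\ln2-b/g'|\le\varepsilon$, and put $S_0=2^{\lceil\nu L\rceil}$. The mapping is as follows.

1. Replace each ground element by $K=\lceil S_0/m\rceil$ cells, and add the query cell. Thus $S\leftarrow mK+1$.
2. For each set of the family, create a view that sees exactly the cells of its elements.
3. Let $L_0$ be the least nonnegative integer with $q^{L+L_0}\le S^{-g}$. Create $L_0$ further views, each of which sees every cell except $j$.
4. Set $B\leftarrow k+L_0$.

Since $L$ is at most logarithmic in the formula size, the mapping takes polynomial time. We have $S_0\le S\le S_0+m+1$, $I_\tau\le b/g'$ and $g\ge g'$. Hence, for large $L$,

$$\ln S=\Big(\frac b{g'}+O(\varepsilon)\Big)L,\qquad b(L+L_0)=\Big(\frac{bg}{g'}+O(\varepsilon)\Big)L.\tag{4}$$

In particular $L_0=O(L)$, so $\lambda B\le\lambda'k$ once $k/L$ is large enough.

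Suppose the formula is satisfiable. Take the $k$ views supplied by Lemma 1 and the $L_0$ further views. Every cell other than $j$ is seen at least $L+L_0$ times, so the gain is at least $b(L+L_0)\ge g\ln S$.

Suppose the formula is unsatisfiable, and let $c(U)\le\lambda B$. By Lemma 1, the $K$ cells of some element are each seen at most $a'L+L_0$ times. Thus $R(U)\ge Kq^{a'L+L_0}$, while $R(\emptyset)=mK$. By Eq. (4),

$$\frac{G(U)}{\ln S}\le\frac{bL_0+ba'L+\ln m}{\ln S}\le g-g'+\frac{g'}b(ab+I_\tau)+O(\varepsilon).$$

For small $\varepsilon$, Eq. (3) completes the proof. $\square$

It remains to construct the family of sets. We start from the following problem.

**Definition 6. (Label Cover with Soundness $\delta$)**

**INSTANCE:** A bipartite graph $(A,Z,E)$ that is regular on each side, alphabets $\Sigma$ and $\Omega$, and a map $\pi_e:\Sigma\to\Omega$ for each edge. Labelings $\alpha:A\to\Sigma$ and $\beta:Z\to\Omega$ *satisfy* an edge $e=(u,z)$ if $\pi_e(\alpha(u))=\beta(z)$.

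**QUESTION:** Do some labelings satisfy every edge, or do all labelings satisfy at most a fraction $\delta$ of the edges?

By the PCP theorem [3] and parallel repetition [22], for every constant $\delta>0$ there is a polynomial-time reduction that maps satisfiable formulas to the first case and unsatisfiable formulas to the second. The degrees and alphabet sizes are constants depending on $\delta$. The regular form is obtained by starting from the 3SAT-5 instances of [13].

**Lemma 1.** *Fix rationals $0<a\le\lambda$ and $\gamma>0$. From a SAT formula, we can compute in deterministic polynomial time integers $k,L$ and an indexed family of subsets of a ground set of size*

$$m\le e^{(I(a,\lambda)+\gamma)L}$$

*such that:*

*(i) If the formula is satisfiable, some $k$ sets cover every element at least $L$ times.*

*(ii) Otherwise, every choice of at most $\lambda k$ sets covers some element at most $aL$ times.*

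*Here $L$ is at most logarithmic in the formula size, and both $L$ and $k/L$ can be made larger than any prescribed constant.*

*Proof.* We use logarithmically many layers of Feige's partition gadget [13], and analyze each layer through the agreement of lists, as in [13, 18]. Two features give the exact rate. Each element ignores a few layers, so concentrating the chosen sets in those layers does not help. Also, the product of the gadgets is replaced by a nearly smallest hitting set. Sparsified products appear in [6], and greedy constructions of such hitting sets appear in [19].

*Parameters.* We will choose a small rational $\eta\in(0,1)$ and a large integer $D\ge2$, depending only on $a,\lambda,\gamma$. Put

$$J=\lceil8\lambda D/\eta\rceil,\qquad \delta=\frac{\eta^2}{8D^2J^2}.$$

Take a Label Cover instance with soundness $\delta$, and let $n=|A|$. By taking disjoint copies, we may assume that $n$ exceeds any prescribed constant. Put

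$$L=\lceil(3/\gamma)\ln n\rceil,\qquad t=L+\lceil\eta L\rceil\le2L,\qquad k=tn,$$

$$M=\lfloor(1+\eta)\lambda Dt\rfloor,\qquad x=\lfloor aL\rfloor.$$

Notice that $k/L\ge n$. We write $[t]=\{1,\dots,t\}$ and call its members *layers*.

*A hitting set.* Let $Y=[t]\times\Omega$. A *test* is a pair of maps $\varphi:Y\to[D]$ and $\mu:Y\to\mathbb Z_{\ge0}$ with $\sum_y\mu(y)\le M$. A map $h:Y\to[D]$ *passes* the test if

$$\sum_{y:\,h(y)=\varphi(y)}\mu(y)\le x.\tag{5}$$

We claim that a uniformly random $h$ passes any fixed test with probability at least

$$p=\frac1{x+1}\binom Mx D^{-x}(1-1/D)^{M-x}.$$

The left side of Eq. (5) is a weighted sum of at most $M$ independent Bernoulli$(1/D)$ variables, with total weight at most $M$. Add independent variables of weight zero until there are exactly $M$. Conditional on exactly $x$ successes, each variable is a success with probability $x/M$, so the weighted sum has mean at most $x$. It is a nonnegative integer, so by Markov's inequality it is at most $x$ with conditional probability at least $1/(x+1)$. This proves the claim.

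There are $D^{|Y|}=2^{O(L)}$ maps $h$, and at most $2^{M+|Y|}D^{|Y|}=2^{O(L)}$ tests. Both can be listed in polynomial time. Repeatedly choose the map that passes the most remaining tests, and delete those tests. By the claim, each step deletes at least a fraction $p$ of them. We obtain a set $\mathcal H$ of $O(L/p)$ maps such that every test is passed by some member of $\mathcal H$.

*The family.* A *star* is a tuple $\xi=(e_1,\dots,e_D)$ of edges $e_d=(u_d,z)$ with a common endpoint $z\in Z$, with repetitions allowed. The ground elements are the triples $(\xi,T,h)$, where $\xi$ is a star, $T$ is a set of exactly $L$ layers, and $h\in\mathcal H$.

There is one set for each $(s,u,\sigma)\in[t]\times A\times\Sigma$. It contains $(\xi,T,h)$ exactly when

$$s\in T\quad\text{and, for some }d\in[D],\quad u=u_d\ \text{ and }\ h(s,\pi_{e_d}(\sigma))=d.$$

*The size of the ground set.* Put $\lambda_1=(1+\eta)^2\lambda$, so that $M/L\to\lambda_1D$ as $L\to\infty$. The bound $\binom Mx\ge(M-x)^x/x!$ and Stirling's formula give

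$$\frac1L\ln\frac1p\le-\lambda_1D\ln\Big(1-\frac1D\Big)-a+a\ln\frac a{\lambda_1-a/D}+o(1).$$

As $\eta\to0$ and $D\to\infty$, the main term tends to $I(a,\lambda)$. The number of choices of $T$ is at most $(2e/\eta)^{\eta L+1}$, and $\eta\ln(2e/\eta)\to0$. The alphabets affect only the constant in $|\mathcal H|=O(L/p)$.

We can therefore fix $\eta$ and $D$ so that, for large $n$, there are at most $e^{(I(a,\lambda)+\gamma/2)L}$ pairs $(T,h)$. The number of stars is $O(n)$, which is at most $e^{\gamma L/2}$ for large $n$. This proves the bound on $m$.

*Proof of (i).* Let $\alpha,\beta$ satisfy every edge, and choose the $k$ sets $(s,u,\alpha(u))$. Consider an element $(\xi,T,h)$ whose star has endpoint $z$. For each $s\in T$, put $d=h(s,\beta(z))$. The chosen set $(s,u_d,\alpha(u_d))$ contains the element. Different layers give different sets, so the element is covered at least $L$ times.

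*Proof of (ii).* Let $U$ consist of at most $\lambda k$ sets, and define the lists $U_{s,u}=\{\sigma:(s,u,\sigma)\in U\}$. The *load* of layer $s$ at a star is $\sum_d|U_{s,u_d}|$. The layer *collides* at the star if its load is at most $J$ and the $D$ projected lists $\pi_{e_d}(U_{s,u_d})$ are not pairwise disjoint.

Choose a star at random, by choosing $z$ uniformly and then $D$ independent uniform edges at $z$. By regularity, each $e_d$ is uniform in $E$ and each $u_d$ is uniform in $A$. The expected total load of all layers is therefore $D|U|/n\le\lambda Dt$.

We next bound the probability that a fixed layer $s$ collides. Label each $u\in A$ by a uniform member of $U_{s,u}$. Independently, label each $z\in Z$ by choosing a uniform edge $e'=(u',z)$ and projecting a uniform member of $U_{s,u'}$ along it. Use arbitrary labels when a list is empty.

Consider two independent uniform edges at a uniform $z$. Let $\chi$ be the probability that both of their lists have size at most $J$ and that the two projected lists intersect. The random labeling satisfies an expected fraction at least $\chi/J^2$ of the edges, so $\chi\le J^2\delta$. A union bound over pairs of positions shows that $s$ collides with probability at most $D^2J^2\delta=\eta^2/8$.

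By Markov's inequality, the total load exceeds $(1+\eta)\lambda Dt$ with probability at most $1/(1+\eta)<1-\eta/2$. Since $t\le2L$, more than $\eta L/2$ layers collide with probability at most $\eta/2$. Fix a star $\xi$ at which neither event occurs. Its total load is at most $M$, so at most $M/J\le\eta L/2$ layers have load above $J$. We can thus choose a set $T$ of $L$ layers, in each of which the projected lists are pairwise disjoint.

Define a test as follows. If $s\in T$ and $\omega\in\pi_{e_d}(U_{s,u_d})$, then $d$ is unique, and we put

$$\varphi(s,\omega)=d,\qquad \mu(s,\omega)=|\{\sigma\in U_{s,u_d}:\pi_{e_d}(\sigma)=\omega\}|.$$

Elsewhere put $\varphi=1$ and $\mu=0$. The sum of $\mu$ is the total load of $T$, which is at most $M$. Some $h\in\mathcal H$ therefore passes this test. Every member of $U$ that contains $(\xi,T,h)$ is counted on the left side of Eq. (5). Hence this element is covered at most $x\le aL$ times. $\square$

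## 4. Confidence vs. Cost

We now express the preceding bounds in terms of the posterior and the budget, and examine what happens without good recognition. Sec. 4.1 states the results, and Secs. 4.2–4.4 prove them.

### 4.1. Definitions and Discussion

**Theorem 3. (Confidence Tradeoff)** *Fix rationals $q\in(0,1)$ and $\lambda\ge1$, and let $\rho=\min\{1,\lambda(1-q)/\ln(1/q)\}$.*

*(i) On $q$-good instances, we can find in polynomial time a plan of cost at most $\lambda B$ with*

$$P_j(U)\ge\frac q2\,p_j^{1-\rho}(P^*)^\rho.$$

*For a uniform prior, this is at least $(q/2)S^{\rho-1}P^*$.*

*(ii) Let $0<\gamma<1-\rho$ be rational. It is NP-Hard to distinguish elementary instances with $P^*\ge1-S^{-\gamma/2}$ from those in which every plan of cost at most $\lambda B$ leaves every cell with posterior at most $S^{\rho-1+\gamma}$. This holds with $S$ larger than any prescribed constant.*

Thus, unless $\mathrm P=\mathrm{NP}$, the optimal approximation exponent for $q$-good instances with a uniform prior is exactly $1-\rho$. By part (ii), the problem of [2] is strongly NP-Hard under simplified Bayesian updating, for every fixed threshold $\theta\in(0,1)$.

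**Definition 7. (Minimum Cost Localization)** Given a rational $\theta\in(0,1)$, find a cheapest plan with $P_j(U)\ge\theta$, if one exists.

**Theorem 4. (Cost Tradeoff)** *Fix a rational $q\in(0,1)$, and let $\lambda^*=\ln(1/q)/(1-q)$.*

*(i) For every $\lambda>\lambda^*$, minimum cost localization has a polynomial-time $\lambda$-approximation on $q$-good instances, with arbitrary priors and additive costs.*

*(ii) For every $1\le\lambda<\lambda^*$ and every fixed $\theta$, finding a $\lambda$-approximation is NP-Hard, even on elementary instances.*

The following table gives some values, with $\lambda=1$ in the middle column.

| $q$ | Exponent of $S$ for confidence | Threshold for cost |
|---|---|---|
| $0.5$ | $0.279$ | $1.386$ |
| $0.1$ | $0.609$ | $2.558$ |
| $0.01$ | $0.785$ | $4.652$ |

A stronger recognizer widens the worst-case gap between optimal and efficient planning, since more is lost when a cell receives too few views. A weak recognizer alone, however, does not make planning easier. The exponent also depends on the condition that no view favours a wrong cell.

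**Theorem 5. (Misleading Views)** *Fix rationals $q,\gamma\in(0,1)$. Consider instances with a uniform prior, unit costs and all likelihoods in $[q,1]$, which need not be $q$-good. It is NP-Hard to distinguish those with $P^*\ge1-1/S$ from those in which every plan of cost at most $B$ leaves every cell with posterior at most $S^{\gamma-1}$.*

The empty plan gives posterior $1/S$, so the optimal exponent for these instances is $1$.

### 4.2. Proof of Theorem 3

Apply Theorem 1 with $\tau=1$ and $\varepsilon=1/2$. It gives $R(U)\le(2/q)R(\emptyset)^{1-\rho}(R^*)^\rho$. By Hölder's inequality,

$$1+R(U)\le\frac2q\,(1+R(\emptyset))^{1-\rho}(1+R^*)^\rho.$$

Taking reciprocals proves (i).

For (ii), apply Theorem 2 with $g=1+\gamma/2$ and with $\gamma/2$ in place of $\gamma$. In the satisfiable case, $R^*\le(S-1)S^{-g}\le S^{-\gamma/2}$, so $P^*\ge1-S^{-\gamma/2}$.

In the unsatisfiable case, recall that $\Gamma(1)=\rho$ and that $\Gamma$ is $1$-Lipschitz. Every plan of cost at most $\lambda B$ therefore has gain at most $(\rho+\gamma)\ln S$. Hence

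$$1+R(U)\ge1+(S-1)S^{-\rho-\gamma}\ge S^{1-\rho-\gamma}.$$

This bounds the posterior of $j$, which is a most probable cell. $\square$

### 4.3. Proof of Theorem 4

Part (ii) follows from Theorem 3(ii), applied with a rational budget factor in $[\lambda,\lambda^*)$. For such a factor $\rho<1$, and for large $S$ the fixed threshold $\theta$ lies strictly between the two posteriors.

For (i), put $R_\theta=(1-\theta)/\theta$, and call a plan *successful* if $R(U)\le R_\theta$. A successful plan exists exactly when $V$ is successful, so we assume this. Choose a rational $\lambda_1>\lambda^*$ and a positive integer $N$ with $\lambda_1+1/N\le\lambda$.

Let $Q$ be the product of the denominators of $R_\theta$ and of all the $w_i$ and $r_{vi}$. Both $R_\theta$ and every $R(U)$ are multiples of $1/Q$. Choose $\varepsilon\in(0,1)$, with polynomially many bits, so that $(e^\varepsilon-1)R_\theta<1/Q$. Then every plan with $R(U)\le e^\varepsilon R_\theta$ is successful.

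Given a trial budget $B$, enumerate the plans $H$ with $|H|\le N$ and $c(H)\le B$. Each is a candidate. When $|H|=N$, we form one more candidate:

1. Replace the prior by the posterior after $H$.
2. Keep only the views outside $H$ that cost no more than the cheapest view in $H$.
3. Apply Theorem 1 with factor $\lambda_1$, $\tau=1$, accuracy $\varepsilon$ and budget $B-c(H)$. Take $H\cup U^+$.

Every candidate costs at most $c(H)+\lambda_1(B-c(H))+B/N\le\lambda B$.

Suppose a successful plan $U^*$ costs at most $B$. If $|U^*|\le N$, it is a candidate. Otherwise, consider the set $H$ of its $N$ most expensive views. Since $\lambda_1>\lambda^*$, Theorem 1 gives $R(H\cup U^+)\le e^\varepsilon R(U^*)$, so this candidate is successful.

The procedure thus finds a successful candidate whenever $B$ is at least the minimum cost. Binary search on $\{0,\dots,c(V)\}$ finds a budget $B$ at which it succeeds, with either $B=0$ or failure at $B-1$. This $B$ is at most the minimum cost, which proves (i). $\square$

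### 4.4. Proof of Theorem 5

We use the Hadamard amplification of Charikar, Newman and Nikolov [8]. By Petrank's theorem on three-dimensional matching [20], the following is NP-Hard for some rational $\delta\in(0,1)$: given triples on $3k$ points, distinguish the existence of $k$ disjoint triples from the case in which every disjoint family has at most $(1-\delta)k$ triples. We may assume that $k$ is large.

In the second case, any family of at most $k$ triples leaves at least $\delta k$ points uncovered. To see this, list the triples in any order. Those that cover three new points are disjoint, and each of the others covers at most two new points. So at most $2k+(1-\delta)k$ points are covered.

Let $H$ consist of the first $3k$ columns of a Sylvester Hadamard matrix of order $m$, where $3k\le m<6k$. Orthogonality gives $\|Hy\|_2^2=m\|y\|_2^2$, and so $\|Hy\|_\infty\ge\|y\|_2$. For each triple $v$, put $y_v=k\mathbf 1_v-\mathbf 1\in\mathbb Z^{3k}$, where $\mathbf 1_v$ is its indicator vector. Then $\|Hy_v\|_\infty\le6k$. Let

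$$\ell=\lfloor\sqrt{\delta k}\rfloor,\qquad \zeta=1-\frac{1-q}{14k},\qquad K=k^{\lceil2/\gamma\rceil}.$$

The views are the triples, and the budget is $k$. Besides $j$, there are $K$ cells of each type $(i,\sigma)\in[m]\times\{-1,1\}$, so $S=2mK+1$. View $v$ gives likelihood $\zeta^{7k}$ to $j$, and likelihood

$$\zeta^{\,7k+\ell+\sigma(Hy_v)_i}$$

to each cell of type $(i,\sigma)$. All exponents are integers in $[0,14k]$. The likelihoods therefore have polynomially many bits, and they lie in $[q,1]$ by Bernoulli's inequality.

If $U$ consists of $k$ disjoint triples, then $\sum_{v\in U}y_v=0$. Hence, for large $k$,

$$R(U)\le S\zeta^{k\ell}\le Se^{-(1-q)\ell/14}\le1/S.$$

In the second case, let $|U|\le k$ and $y=\sum_{v\in U}y_v$. Each uncovered point gives an entry $-|U|$ of $y$, so

$$\|Hy\|_\infty\ge|U|\sqrt{\delta k}\ge|U|\ell.$$

Some type therefore satisfies $|U|\ell+\sigma(Hy)_i\le0$, and its $K$ cells are each at least as probable as $j$. Every other cell belongs to a type of $K$ equally probable cells. All posteriors are thus at most $1/K\le13k/S\le S^{\gamma-1}$. $\square$

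## 5. Discussion

The reduction in [2] left open the possibility that view planning could be approximated as well as Knapsack. Theorems 3 and 4 exclude this unless $\mathrm P=\mathrm{NP}$. They also identify a planner with the optimal worst-case exponent and cost threshold under $q$-good recognition: solve a convex allocation problem and round its solution.

The constants have a simple interpretation. A perfect plan that examines every cell $L$ times multiplies the odds by $q^L$. If the number of examinations is instead Poisson with mean $\lambda L$, the expected factor is $e^{-\lambda L(1-q)}$, as in Koopman's random search. The two factors agree exactly when $\lambda=\lambda^*$.

For $\rho<1$ and $g>b/I_1$, this expectation is dominated by events too rare to occur among $S$ cells. The best $\tau$ then falls below one, and $\Gamma(g)$ rises above $\rho g$. This parallels the freezing transition of Derrida's random energy model [11], and fractional moments are the usual way to bound such sums. Theorems 1 and 2 match on both sides of the transition.

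As in [2], a view includes its image. The results also apply to stochastic search without false positives, the setting of [23]. Suppose the target is drawn from the prior restricted to the cells $i\ne j$, and that view $v$ independently misses a target in cell $i$ with probability $r_{vi}\in[q,1]$. Then $e^{-G(U)}$ is exactly the probability that the plan misses the target, so Theorems 1 and 2 give matching bounds for that probability.

The upper bounds require additive costs, and we make no claim about them for costs that depend on the sensor's path. The lower bounds use unrestricted visibility sets, as the formulation of [2] permits. Particular scene geometries may allow better guarantees.

## 6. Conclusions

We have strengthened the NP-Hardness of constrained active object localization to tight approximation bounds under simplified Bayesian updating and additive costs. For $q$-good recognition, and unless $\mathrm P=\mathrm{NP}$, the optimal exponent for confidence under a uniform prior is $1-(1-q)/\ln(1/q)$, and the threshold for cost is $\ln(1/q)/(1-q)$. The function $\Gamma$ gives the attainable gain at every logarithmic level and for every constant budget factor $\lambda\ge1$. When views can mislead, it is NP-Hard to improve on the trivial ratio $S$ by any fixed power of $S$.
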